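\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\AoI}{\mathsf{AoI}}
\newcommand{\GE}{\mathsf{GE}}
\newcommand{\PEC}{\mathsf{PEC}}
\newcommand{\MDS}{\mathsf{MDS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\e}{\epsilon}
\newcommand{\eb}{\bar\epsilon}
\newcommand{\et}{\tilde\epsilon}
\newcommand{\B}{\boldsymbol}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dlin}{\Delta^\star_{\mathsf{lin}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The Age-of-Information Coding Gain of a\\ Slowly Varying Gilbert Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K$ sources that report to one destination through an aggregator and an $(\alpha,\beta,\e_0,\e_1)$-Gilbert-Elliott ($\GE$) packet erasure channel without feedback. Treating erasures as uncorrelated, Singhvi and Mankar found that maximum distance separable ($\MDS$) coding divides the mean age of information ($\AoI$) of round robin by $1+\cP$, where $\cP$ is the mean erasure probability. We ask what can be gained when a channel state outlasts many rounds: $K\to\infty$ and $K(\alpha+\beta)\to0$, with $\e_0<\e_1<1$ and the bad-state probability $\pi_1$ fixed. For the Gilbert channel, $\e_0=0$, we determine the best gain over all causal zero-error codes, linear or not. Coding gains nothing if and only if $\pi_1\le\frac{(1-\e_1)(2+\e_1)}{2(2-\e_1^2)}$. A single $\MDS$ code matched to the bad state is optimal if and only if $\pi_1\ge\frac1{2-\e_1}$. In between, it is optimal to interleave coded and uncoded updates of each source at explicit spacings. For $\e_0>0$, we determine the gain within a factor $\frac{1+\e_1}{1+\e_1-2\e_0}$, and we find exactly when the single code is optimal among linear codes. If $\e_0\ge\e_1^2$, this happens if and only if $\pi_1\ge1/2$.
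\end{abstract}

\section{Introduction}
In large machine-type networks, many sensors share one unreliable link, and acknowledging their packets is often impractical. The freshness of their data at the destination is measured by the {\em age of information} ($\AoI$), which is surveyed in \cite{survey}. Without feedback, an erased update leaves its source stale for a whole scheduling round. An aggregator can repair such losses by coding across sources, at the price of a longer round. This works well if every codeword sees the average channel. However, a blockage or an interferer may persist for many rounds. Parity that suffices in the bad state is then wasted in the good state, and the aggregator does not know which state it is in. We ask whether coding is still worthwhile in this situation, and which code is best.

{\em Related Works}: The closest work is that of Singhvi and Mankar \cite{SM}, whose system we adopt. They apply a systematic $\MDS$ code to the round-robin stream, and obtain the optimal rate $1-\cP$ and the gain $1+\cP$ for large blocklengths. Their calculation treats erasures as uncorrelated, which is exact for $\alpha+\beta=1$, and it optimizes within one family of codes. For a single source, coded updates are studied in \cite{YNSZ,NTN}, and \cite{NTN} shows that coding is useless when an update fits in one channel symbol. Uncoded multi-source schedules with errors are analyzed in \cite{FKB,LUA}, coded broadcast with feedback in \cite{CB}, and queues with $\GE$ servers in \cite{BU}.

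Outside the $\AoI$ literature, an unknown erasure rate is handled by the layered codes of priority encoding transmission \cite{PET}, whose converse is a Kraft-type inequality. The related problem of delivering a fraction of a source to each of several receivers is studied in \cite{TLKS}, using uncoded and coded segments, and in \cite{RP}, which gives two-point converses. These works count the recovered symbols. The age also depends on when the updates are generated and on how the losses of successive updates are correlated. We know of no earlier characterization of the optimal multi-source age, over all codes, for a slowly varying erasure channel.

{\em Contributions:} Our results concern zero-error codes in the slow regime $K\to\infty$, $K(\alpha+\beta)\to0$. Theorem~\ref{thm:bounds} gives a layered $\MDS$ scheme and a converse for all causal codes, which agree within a factor $\frac{1+\e_1}{1+\e_1-2\e_0}$. For $\e_0=0$ they coincide, and Theorem~\ref{thm:gain} gives the gain and its two thresholds explicitly. This gain is not a function of $\cP$, and it can equal $1$ or approach $2$. For every $\e_0<\e_1$, Theorem~\ref{thm:lin} decides whether a single code matched to the bad state is optimal among linear codes. Its proof rests on an inequality for expected ranks, derived from an observation of Dughmi, Roughgarden and Yan \cite{DRY}. We leave open the exact gain for general $\e_0>0$, and the regime in which $K(\alpha+\beta)$ is of order one.

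\section{System Model}
The sources are $S_i$, $i\in[0:K-1]$. A packet is an element of $\mathbb{F}_q^\ell$, where $q$ and $\ell$ are arbitrary and may depend on $K$. Time is measured in packet durations. At each integer time $t\ge0$, the aggregator may draw an update $\B m_{i,t}$ from any source $S_i$. All updates are independent and uniform on $\mathbb{F}_q^\ell$. The packet $\B c_t$ sent at time $t$ is either erased or delivered at time $t+1$.

We say that a set of packets {\em determines} an update if the update is a function of these packets. Thus decoding is free of error, and its success depends only on the erasure pattern. Let $u_i(t)$ be the latest time stamp of an update of $S_i$ that is determined by the packets delivered up to time $t$, with $u_i(t)=0$ if there is none. The age of $S_i$ is $\delta_i(t)\triangleq t-u_i(t)$, and the average $\AoI$ is
\[
\Delta\triangleq\limsup_{\tau\to\infty}\frac1{K\tau}\sum_{i}\int_0^\tau\E[\delta_i(t)]\,dt .
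\]

\subsection{Uncoded Status-update System}
The baseline is round robin, $\B c_t=\B m_{t\bmod K,\,t}$. Its average $\AoI$ is denoted by $\Delta_{\mathsf{Uncoded}}$.

\subsection{Coded Status-update Systems}
In a coded system, $\B c_t$ is an arbitrary function of the updates with time stamps at most $t$. No block structure or schedule is imposed. The system is {\em linear} if each $\B c_t$ is a linear combination of updates with coefficients in $\mathbb{F}_q$, as in \cite{SM}. Let $\Delta^\star$ and $\Dlin$ be the infima of $\Delta$ over all systems and over linear systems, respectively. The {\em coding gain} is $\Delta_{\mathsf{Uncoded}}/\Delta^\star$.

\section{Channel Model and Loss Probabilities}
The channel state is a stationary Markov chain that moves from good ($s=0$) to bad ($s=1$) with probability $\alpha$, and back with probability $\beta$. Given the states, erasures are independent and have probability $\e_s$ in state $s$. We write $\PEC(\e)$ for the memoryless packet erasure channel, and $\eb\triangleq1-\e$. Throughout, we fix
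\[
0\le\e_0<\e_1<1,\qquad \pi_1=1-\pi_0=\frac{\alpha}{\alpha+\beta}\in(0,1).
\]
All limits of ages and gains are taken in the {\em slow regime} $K\to\infty$, $K(\alpha+\beta)\to0$, and optimality refers to the limit of $\Delta/K$.

Over a few rounds, the channel is then either $\PEC(\e_0)$ or $\PEC(\e_1)$. We therefore first bound what one block code can achieve on two channels. A block code of length $n$ is a list of packets $\B c_1,\dots,\B c_n$ that are functions of finitely many updates $\B m_j$. If $\cR$ is the set of received positions, an update is {\em lost} when $\B c_\cR$ does not determine it.

\subsection{Arbitrary Codes}
Let $\cD$ index the updates determined by all $n$ packets. Let $p_j$ be the probability that $\B m_j$ is lost over $\PEC(\e)$, where $0<\e<1$, and put $\cB=\{j\in\cD:p_j<\e\}$. We measure entropy in packets. For each fixed $\cR$,
\begin{align*}
|\cR|\ge H(\B c_\cR)&=I(\B c_\cR;\B m_\cB)+H(\B c_\cR\mid\B m_\cB)\\
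&\ge|\{j\in\cB:\B m_j\text{ is not lost}\}|+\sum_{t\in\cR}H(\B c_t\mid\B c_1,\dots,\B c_{t-1},\B m_\cB).
\end{align*}
The average of the last sum over $\cR$ is $\eb\,H(\B c_1,\dots,\B c_n\mid\B m_\cB)\ge\eb\,|\cD\setminus\cB|$. Averaging the whole inequality and dividing by $\eb$ proves the following analogue of the converse in \cite{PET}.

\begin{lemma}\label{lem:kraft}
Every block code of length $n$ satisfies $\sum_{j\in\cD}\max\{1,(1-p_j)/\eb\}\le n$.
\end{lemma}

\subsection{Linear Codes}
This subsection gives a sharper bound for linear codes, which is needed only in Section~\ref{sec:lin}. The class structure in the next proof is the one used in \cite[Claim 4.5]{DRY} to prove concavity of the expected rank of a Poisson sample. We add an integrality argument.

\begin{lemma}\label{lem:rank}
Let $U$ and $U'$ be finite families of vectors, and let $0<\e<1$. Erase each member independently with probability $\e$, and let $V$ and $V'$ be the spans of the surviving members of $U$ and $U'$. Then
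\[
\E[\dim V']-\E[\dim V]\le\frac{\eb}{\e}\Big(\sum_{v\in U'}P(v\notin V)-\sum_{v\in U}P(v\notin V)\Big).
\]
\end{lemma}
\begin{proof}
Regard the two families as disjoint, and let $\chi=1$ on $U'$ and $\chi=-1$ on $U$. Put $L=\ln(1/\e)$. For $u\in[0,L]$, erase each member of $U$ with probability $e^{u-L}$ and each member of $U'$ with probability $e^{-u}$. Let $V_u$ be the span of all survivors, so that $V_0$ and $V_L$ are distributed as $V$ and $V'$. Differentiating in each erasure probability shows that, for any function $\Phi$ of a subspace,
\[
\frac{d}{du}\E[\Phi(V_u)]=\sum_v\chi(v)\,\E[\Phi(V_u+\langle v\rangle)-\Phi(V_u)].
\]
Hence the derivative of $\E[\dim V_u]$ is $D(u)\triangleq\sum_v\chi(v)P(v\notin V_u)$.

Divide the members outside $V_u$ into classes, according to the line that they span modulo $V_u$. Let $n_1,n_2,\dots$ be the sums of $\chi$ over these classes. Adding such a member to $V_u$ absorbs exactly its own class, so $D=\E[\sum_i n_i]$ and $D'=-\E[\sum_i n_i^2]$. Each $n_i$ is an integer, so $-n_i^2\le n_i$. Thus $D'\le D$, which gives $D(u)\le e^uD(0)$. Integrating over $[0,L]$ and using $e^L-1=\eb/\e$ completes the proof.
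\end{proof}

Identify the packets of a linear code with their coefficient vectors. Then $\B m_j$ is determined exactly when the $j$-th unit vector lies in the span $V$ of the received packets. Over $\PEC(\e)$, let $f(\e)=\E[\dim V]$ and let $p_j(\e)$ be the loss probability of $\B m_j$. Differentiation gives $f'(\e)=-\e^{-1}\sum_tP(\B c_t\notin V)$. We apply Lemma~\ref{lem:rank} with $U$ equal to the code and with $U'$ consisting of $r_j\ge0$ copies of the $j$-th unit vector, for each $j$. This yields
\begin{equation}\label{eq:diff}
\eb^{\,2}\frac{d}{d\e}\frac{f(\e)}{\eb}=f(\e)+\eb f'(\e)\ge\sum_j\Big(1-\e^{r_j}-r_j\frac{\eb}{\e}\,p_j(\e)\Big).
\end{equation}

Suppose that $p_j(\e_1)\le b_j$, where $b_j\in(0,1]$. Choose $r=r_j$ and $\mu\in[0,1]$ with $b_j=(1-\mu)\e_1^r+\mu\e_1^{r+1}$. The probability $p(\e)$ of an increasing event in finitely many independent Bernoulli($\e$) variables satisfies $p(\e^y)\le p(\e)^y$ for $y\ge1$ \cite[Sec.~2.5]{Grimmett}. Loss is increasing in the erasures. So for $\e=\e_1^y$ with $y\ge1$, convexity of the $y$-th power gives
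\[
p_j(\e)\le b_j^y\le(1-\mu)\e^r+\mu\e^{r+1}.
\]
Define
\[
\psi_r\triangleq1-\e^r-r\eb\e^{r-1}=\eb^{\,2}\frac{d}{d\e}\frac{1-\e^r}{\eb}.
\]
Since $\psi_{r+1}=1-\e^r-r\eb\e^r$, the $j$-th term in \eqref{eq:diff} is at least $(1-\mu)\psi_r+\mu\psi_{r+1}$. Let $g$ be the continuous function on $[0,1]$ that interpolates linearly between the values $g(\e_1^r)=\e_0^r$, $r=0,1,\dots$, so that $g(1)=1$ and $g(0)=0$. Dividing \eqref{eq:diff} by $\eb^{\,2}$ and integrating from $\e_0$ to $\e_1$, we get
\begin{equation}\label{eq:twopoint}
\frac{f(\e_1)}{\eb_1}-\frac{f(\e_0)}{\eb_0}\ge\sum_j\Big(\frac{1-b_j}{\eb_1}-\frac{1-g(b_j)}{\eb_0}\Big).
\end{equation}
By continuity, this also holds if some $b_j$ are zero.

Now take $a_j=p_j(\e_0)$, $b_j=p_j(\e_1)$ and $\cB=\{j:a_j\ge g(b_j)\}$. Delete the coordinates in $\cB$ from all coefficient vectors, and let $\hat f$ be the expected rank of the resulting code. The deletion does not increase the loss probabilities of the other updates. It lowers $\dim V$ by at least the number of determined updates in $\cB$. Therefore
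\[
n\eb_1\ge f(\e_1)\ge\sum_{j\in\cB}(1-b_j)+\hat f(\e_1),\qquad \hat f(\e_0)\ge\sum_{j\notin\cB}(1-a_j).
\]
Combining these with \eqref{eq:twopoint}, applied to $\hat f$ and the indices $j\notin\cB$, proves the next lemma.

\begin{lemma}\label{lem:linkraft}
If a linear code of length $n$ loses $\B m_j$ with probability $a_j$ over $\PEC(\e_0)$ and $b_j$ over $\PEC(\e_1)$, then
\[
\sum_jw(a_j,b_j)\le n,\qquad\text{where}\quad w(a,b)\triangleq\frac{1-b}{\eb_1}+\frac{(g(b)-a)^+}{\eb_0}.
\]
\end{lemma}

\section{Analysis of Average $\AoI$}
We use the standard decomposition of the area under the age curve \cite{survey}. Cut an interval into consecutive pieces of lengths $x=(x_1,\dots,x_m)$. Consider a sawtooth of unit slope that starts at zero and returns to zero at each of the $m-1$ cuts, unless the update at that cut is lost. Its area is
\[
\frac12\sum_ix_i^2+\sum_{i<j}x_ix_j\,\mathbb{I}\{\text{the updates at cuts }i,\dots,j-1\text{ are all lost}\}.
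\]
For $p\in[0,1]^{m-1}$, let $A(p)$ be the symmetric matrix with unit diagonal and $A_{ij}=p_i\cdots p_{j-1}$ for $i<j$. If the losses are independent with probabilities $p$, the expected area is
\begin{equation}\label{eq:area}
\tfrac12\,x^{\mathsf T}A(p)\,x.
\end{equation}
For any block code over a memoryless erasure channel, \eqref{eq:area} remains a {\em lower bound}. Indeed, the loss events are increasing in the erasures. By Harris' inequality \cite{Harris}, the probability of an intersection of such events is at least the product of their probabilities.

For $0<\e<1$, define the $m\times m$ positive definite matrix $\Gamma_m(\e)$ and the number $M_m(\e)$ by
\[
\Gamma_m(\e)\triangleq\pi_0I+\pi_1A(\e,\dots,\e),\qquad M_m(\e)\triangleq\one^{\mathsf T}\Gamma_m(\e)^{-1}\one .
\]
To evaluate $M_m(\e)$, let $\rho$ be the root in $(0,\e)$ of
\begin{equation}\label{eq:rho}
\pi_0(\e-\rho)(1-\e\rho)-\pi_1\rho(1-\e^2)=0.
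\end{equation}
The left side decreases strictly on $[0,\e]$ and changes sign there, so $\rho$ is well defined. Put
\[
\sigma=\pi_0+\pi_1\frac{1+\e}{\eb},\qquad\kappa=\frac{\e-\rho}{1-\e\rho}\in(0,1),\qquad\gamma=\frac{2(\e-\rho)}{\eb(1-\rho)}.
\]
For $z\in\{1,\rho\}$, summing two geometric series gives
\[
\sum_{j=1}^m\e^{|i-j|}z^{j-1}=\frac{z(1-\e^2)}{(z-\e)(1-\e z)}\,z^{i-1}-\frac{\e^i}{z-\e}-\frac{\e^{m+1-i}z^m}{1-\e z}.
\]
At $z=\rho$, the coefficient of $z^{i-1}$ is $-\pi_0/\pi_1$. Hence the vector $y_j=1+\nu(\rho^{j-1}+\rho^{m-j})$ satisfies
\[
(\Gamma_my)_i=\sigma+\pi_1(\e^i+\e^{m+1-i})\Big(\nu\,\frac{1-\kappa\rho^m}{\e-\rho}-\frac1{\eb}\Big).
\]
Choosing $\nu$ so that the last factor vanishes, we obtain the following lemma.

\begin{lemma}\label{lem:M}
The vector $\Gamma_m(\e)^{-1}\one$ has the positive entries
\begin{equation}\label{eq:gaps}
\frac1\sigma\Big(1+\frac{(\e-\rho)(\rho^{j-1}+\rho^{m-j})}{\eb(1-\kappa\rho^m)}\Big),\qquad 1\le j\le m,
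\end{equation}
and their sum is $M_m(\e)=\dfrac1\sigma\Big(m+\gamma\,\dfrac{1-\rho^m}{1-\kappa\rho^m}\Big)$.
\end{lemma}

Both of our bounds on the age will be values of the function
\begin{equation}\label{eq:F}
F(\e)\triangleq\inf_{m\ge1}\frac{C_m}{2M_m(\e)},\qquad C_m\triangleq\frac1{\eb_1}+\frac{m-1}{\eb_0}.
\end{equation}

\subsection{Analysis for Uncoded System}
Let $P_j$ be the probability that $j$ consecutive attempts of one source are all erased. Then $\Delta_{\mathsf{Uncoded}}=1+K(\frac12+\sum_{j\ge1}P_j)$. We have $P_j\le\e_1^j$, and $P_j\to\pi_0\e_0^j+\pi_1\e_1^j$ in the slow regime. By dominated convergence,
\begin{equation}\label{eq:uncoded}
\frac{\Delta_{\mathsf{Uncoded}}}{K}\to\pi_0\frac{1+\e_0}{2\eb_0}+\pi_1\frac{1+\e_1}{2\eb_1}.
\end{equation}

\subsection{Analysis for Layered $\MDS$ Coded System}\label{sec:ach}
We first convert block codes into schedules. Let $a,b\in[0,1]^{m-1}$ and set $a_0=b_0=0$. Call $(C,a,b)$ {\em feasible} if, as $k\to\infty$, there are linear codes of length $n=(C+o(1))k$ with the following properties. They encode $m$ layers, numbered $0,\dots,m-1$, of $k$ updates each. Uniformly over layer $j$, an update is lost with probability at most $a_j+o(1)$ over $\PEC(\e_0)$, and at most $b_j+o(1)$ over $\PEC(\e_1)$.

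Given such codes, fix a positive vector $x\in\mathbb{R}^m$ with sum one, and let $k\to\infty$ with $k/K\to0$. Divide the sources into $\lambda=\lceil K/k\rceil$ groups of size $k$, padding the last one with dummy sources. Put $d_j=\lfloor\lambda(x_1+\dots+x_j)\rfloor$ and $d_0=0$. For large $K$, the offsets $d_0,\dots,d_{m-1}$ are distinct modulo $\lambda$. Send codewords back to back. Layer $j$ of codeword number $t$ carries updates of group $(t-d_j)\bmod\lambda$, generated at the start of that codeword. Each source thus passes through the $m$ layers with period $T=\lambda n=(C+o(1))K$, at spacings $(x_j+o(1))T$.

We credit each decodable update at the start of its codeword, which understates the average age by at most $n=o(K)$. Consider one period of one source, beginning at a layer-$0$ update. Given the state sequence, distinct codewords suffer independent erasures, of probability at most $\e_1$. So a layer-$0$ update is lost with conditional probability at most some $\zeta=o(1)$. The expected age at the start of the period is therefore at most $T\zeta/(1-\zeta)$, which contributes $o(T^2)$ to the area. The remaining area is at most that of the sawtooth above, which never exceeds $T^2/2$. The state changes during the period with probability at most $T(\alpha+\beta)=o(1)$. Otherwise \eqref{eq:area} applies, with the loss probabilities of that state. Dividing by $T$ proves the following lemma.

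\begin{lemma}\label{lem:sched}
If $(C,a,b)$ is feasible, then for every positive $x$ with sum one,
\[
\limsup\frac{\Dlin}{K}\le\frac C2\,x^{\mathsf T}\big(\pi_0A(a)+\pi_1A(b)\big)x.
\]
\end{lemma}

The {\em $m$-layer system} encodes layer $0$ with a systematic $\MDS$ code of length $\lceil k/\eb_1+k^{2/3}\rceil$, and each other layer with one of length $\lceil k/\eb_0+k^{2/3}\rceil$. If $\e_0=0$, the other layers are simply sent uncoded. The number of received packets fluctuates by $O(\sqrt k)$. So with probability $1-o(1)$, layer $0$ is decoded in both states, and the other layers are decoded in the good state. In the bad state, an update of another layer is still recovered whenever its systematic packet arrives.

If $q$ is too small for these $\MDS$ codes to exist, uniformly random parity coefficients serve equally well. This is because $d+d'$ uniform vectors span $\mathbb{F}_q^d$ with probability at least $1-q^{-d'}$, by a union bound over hyperplanes. The failure probability averaged over the coefficients then vanishes, so some fixed choice works.

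Hence $(C_m,0,\e_1\one)$ is feasible. With $x$ proportional to \eqref{eq:gaps} at $\e=\e_1$, Lemma~\ref{lem:sched} gives the value $C_m/(2M_m(\e_1))$, and so
\begin{equation}\label{eq:upper}
\limsup\Dlin/K\le F(\e_1).
\end{equation}
The one-layer system is the scheme of \cite{SM} with its rate lowered to $\eb_1$. It refreshes each source once per period, and has $\Delta/K\to1/(2\eb_1)$.

\subsection{Analysis for Arbitrary Coded Systems}
Fix any coded system and a window of $N$ consecutive slots. Set all updates generated before the window to zero. Earlier packets become constants, and the packets of the window form a block code on its $KN$ updates. This code is linear if the system is linear. If the destination determines one of these updates before the window ends, then the received packets of the block code determine it as well.

Consequently, $\delta_i$ lies above the sawtooth that starts at zero and resets at the time stamp of each update of $S_i$ that the block code does not lose. Let $W(\cR)$ be the total area of these $K$ sawtooths. The window is spent entirely in state $s$ with probability at least $\pi_s(1-N(\alpha+\beta))$. The expected total area under the ages is therefore at least
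\begin{equation}\label{eq:window}
(1-N(\alpha+\beta))\,\overline W,\qquad \overline W\triangleq\pi_0\E[W(\cR_0)]+\pi_1\E[W(\cR_1)],
\end{equation}
where $\cR_s$ is the received set over $\PEC(\e_s)$.

Generate $\cR_1$ from $\cR_0$ by erasing each element with probability
\[
\et\triangleq\frac{\e_1-\e_0}{1-\e_0},\qquad\text{so that}\quad1-\et=\frac{\eb_1}{\eb_0}.
\]
Condition on $\cR_0$, and apply Lemma~\ref{lem:kraft} to the packets in $\cR_0$, with $\e=\et$. For $j\in\cD$, let $p_j$ now denote the smaller of $\et$ and the conditional loss probability. The lemma then reads
\begin{equation}\label{eq:budget}
\sum_{j\in\cD}\frac{1-p_j}{\eb_1}\le\frac{|\cR_0|}{\eb_0}.
\end{equation}
The updates of $S_i$ in $\cD$ cut the window into pieces $x$, the first of which may have length zero. Let $p$ be the vector of their values $p_j$. Under $\cR_0$, none of them is lost. Under $\cR_1$, the lower bound \eqref{eq:area} applies, and lowering the loss probabilities only weakens it. So the conditional contribution of $S_i$ to $\overline W$ is at least $Q_i/2$, where
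\[
Q_i\triangleq x^{\mathsf T}(\pi_0I+\pi_1A(p))x .
\]

We claim that, for every real $z$,
\begin{equation}\label{eq:key}
z^2Q_i-2zN+\frac{1+\sum_j(1-p_j)}{2F(\et)\,\eb_1}\ge0,
\end{equation}
where the sum runs over the updates of $S_i$ in $\cD$. For fixed $x$ and $z$, the left side is affine in each $p_j\in[0,\et]$ separately. It therefore suffices to check the case where every $p_j$ is $0$ or $\et$. The zeros then split the matrix into diagonal blocks of the form $\Gamma_m(\et)$, with one more block than there are zeros. A block of size $m$ contains $m-1$ cuts with $p_j=\et$. It follows that $(1+\sum_j(1-p_j))/\eb_1$ equals the sum of $C_m$ over the blocks. By \eqref{eq:F}, $C_m/(2F(\et))\ge M_m(\et)$. So a block with subvector $y$ of $x$ contributes at least
\[
z^2y^{\mathsf T}\Gamma_my-2z\one^{\mathsf T}y+M_m=(zy-\Gamma_m^{-1}\one)^{\mathsf T}\Gamma_m(zy-\Gamma_m^{-1}\one)\ge0,
\]
which proves \eqref{eq:key}.

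Now sum \eqref{eq:key} over the sources, use \eqref{eq:budget}, and average over $\cR_0$. For every $z$, this gives
\[
2\overline Wz^2-2NKz+\frac{N+K/\eb_1}{2F(\et)}\ge0.
\]
The discriminant cannot be positive, so $\overline W\ge F(\et)N^2K^2/(N+K/\eb_1)$. We tile the time axis with windows and use \eqref{eq:window}. For all $K$ and $N$, we obtain
\begin{equation}\label{eq:lower}
\frac{\Delta^\star}{K}\ge\frac{1-N(\alpha+\beta)}{1+K/(N\eb_1)}\,F(\et).
\end{equation}
In the slow regime, the choice $N=\lceil\sqrt{K/(\alpha+\beta)}\,\rceil$ makes the fraction tend to one.

It remains to compare $F(\et)$ with $F(\e_1)$. The Toeplitz matrix $(\e^{|i-j|})$ has spectral density
\[
\frac{1+\e}{1-\e}\Big(1+\frac{2\e(1-\cos\omega)}{(1-\e)^2}\Big)^{-1},
\]
whose second factor is nonincreasing in $\e$. The ratio of the first factors at $\e_1$ and $\et$ is $\theta=\frac{1+\e_1}{1+\e_1-2\e_0}\ge1$. Thus $\Gamma_m(\e_1)\preceq\theta\,\Gamma_m(\et)$, and hence $M_m(\et)\le\theta M_m(\e_1)$. Together with \eqref{eq:upper} and \eqref{eq:lower}, this proves the following theorem.

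\begin{theorem}\label{thm:bounds}
For $0\le\e_0<\e_1<1$, in the slow regime,
\[
F(\et)\le\liminf\frac{\Delta^\star}K\le\limsup\frac{\Dlin}K\le F(\e_1)\le\frac{1+\e_1}{1+\e_1-2\e_0}\,F(\et).
\]
In particular, if $\e_0=0$, then both $\Delta^\star/K$ and $\Dlin/K$ converge to $F(\e_1)$.
\end{theorem}

\subsection{Analysis of the Coding Gain}
Let $\e_0=0$ and $\e=\e_1$, so that $C_m=m+\e/\eb$ and the limit in \eqref{eq:uncoded} is $\sigma/2$. By Theorem~\ref{thm:bounds} and Lemma~\ref{lem:M}, the coding gain converges to $\sup_mG_m$, where
\begin{equation}\label{eq:G}
G_m\triangleq\frac{\sigma M_m}{C_m}=\frac{m+\gamma\,\dfrac{1-\rho^m}{1-\kappa\rho^m}}{m+\e/\eb}.
\end{equation}
The fraction
\[
\frac{1-\rho^m}{1-\kappa\rho^m}=1-(1-\kappa)\sum_{j\ge1}\kappa^{j-1}\rho^{jm}
\]
is concave in $m$ and increases to one. This has two consequences.

First, $G_m\to1$, and some $G_m$ exceeds one if and only if $\gamma>\e/\eb$. In that case the supremum is attained. The inequality $\gamma>\e/\eb$ is equivalent to $\rho<\e/(2-\e)$. Substituting $\e/(2-\e)$ into the decreasing left side of \eqref{eq:rho}, we see that it holds if and only if $\pi_0(1-\e)(2+\e)<\pi_1(1+\e)(2-\e)$.

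Second, $M_m-\eb C_m$ is concave in $m$, and it vanishes at $m=1$ because $M_1=1$. So $m=1$ maximizes $G_m$ if and only if $M_2\le\eb C_2$. This reads $2/(1+\pi_1\e)\le2-\e$, that is, $\pi_1\ge1/(2-\e)$. We have thus proved our main result.

\begin{theorem}\label{thm:gain}
Let $\e_0=0$ and $0<\e_1<1$. In the slow regime, the coding gain over all causal zero-error codes converges to $G=\sup_{m\ge1}G_m$, with $G_m$ given by \eqref{eq:G} at $\e=\e_1$. Let
\[
\pi_-\triangleq\frac{(1-\e_1)(2+\e_1)}{2(2-\e_1^2)},\qquad\pi_+\triangleq\frac1{2-\e_1}.
\]
\begin{itemize}
\item Region 1, $\pi_1\le\pi_-$: $G=1$, and uncoded round robin is optimal.
\item Region 2, $\pi_-<\pi_1<\pi_+$: $G=G_m>\max\{1,G_1\}$ for some finite $m\ge2$. It is optimal for every source to follow each coded update by $m-1$ uncoded ones, at spacings proportional to \eqref{eq:gaps}.
\item Region 3, $\pi_1\ge\pi_+$: $G=G_1=1+(2\pi_1-1)\e_1$, and the one-layer system is optimal.
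\end{itemize}
\end{theorem}

For example, take $\e_1=0.9$ and $\pi_1=1/2$. The one-layer system gains nothing, since $G_1=1$. The optimum is $G_5\approx1.36$, with spacings of about $0.228$, $0.186$, $0.172$, $0.186$ and $0.228$ periods.

The gain can also exceed $1+\cP$, where $\cP=\pi_0\e_0+\pi_1\e_1$. As $\e_1\to1$ with $\pi_1$ fixed, $M_m\to m/(\pi_0+m\pi_1)$, and so $G_m\to2m\pi_1/(\pi_0+m\pi_1)$. Moreover, $\gamma\le2\e/\eb$ implies $G\le2$. Hence $G\to2$, while $1+\cP\to1+\pi_1$.

For $\e_0>0$, we have $\eb_0C_m=m+\et/(1-\et)$. The concavity argument above, with $\et$ in place of $\e$, shows that $F(\et)=1/(2\eb_1)$ whenever $\pi_1\ge1/(2-\et)$. Theorem~\ref{thm:bounds} then gives the next corollary.

\begin{corollary}\label{cor:all}
If $0\le\e_0<\e_1<1$ and $\pi_1\ge\eb_0/(\eb_0+\eb_1)$, then the one-layer system is optimal among all coded systems in the slow regime.
\end{corollary}

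\subsection{Analysis for Linear Coded Systems}\label{sec:lin}
For linear systems, we can replace the sufficient condition of Corollary~\ref{cor:all} by an exact one. Let $h(v)\triangleq\frac{1-v}{1+v}$, which is convex and decreasing on $[0,1]$. The condition is that, for every integer $r\ge1$,
\begin{equation}\label{eq:crit}
h(\pi_0\e_0^r+\pi_1\e_1^r)\le1-\e_1^r\qquad\text{and}\qquad h(\pi_1\e_1^r)\le1-\e_1^r+\frac{\eb_1}{\eb_0}\e_0^r .
\end{equation}
With $w$ as in Lemma~\ref{lem:linkraft}, these are the cases $(a,b)=(\e_0^r,\e_1^r)$ and $(a,b)=(0,\e_1^r)$ of
\begin{equation}\label{eq:hw}
h(\pi_0a+\pi_1b)\le\eb_1w(a,b).
\end{equation}

{\em Sufficiency}: Assume \eqref{eq:crit}. We first show that \eqref{eq:hw} holds on all of $[0,1]^2$. It is trivial at $(1,1)$ and for $b=0$. It holds at $(0,1)$ because $w(0,1)=w(0,\e_1)$. For $r\ge0$, consider the set $\{\e_1^{r+1}\le b\le\e_1^r,\ 0\le a\le g(b)\}$. On this polygon, the left side of \eqref{eq:hw} is convex and the right side is affine. The inequality holds at the vertices, and hence throughout. Finally, raising $a$ above $g(b)$ lowers the left side and leaves the right side unchanged.

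Next, for any vector $v$ with entries in $[0,1]$ and any real vector $x$,
\begin{equation}\label{eq:mag}
(\one^{\mathsf T}x)^2\le\Big(1+\sum_jh(v_j)\Big)\,x^{\mathsf T}A(v)x .
\end{equation}
This is a form of the formula for the magnitude of a finite subset of the line \cite{LW}. To verify it, take orthonormal vectors $\xi_0,\xi_1,\dots$, and set $Z_1=\xi_0$ and $Z_{j+1}=v_jZ_j+(1-v_j^2)^{1/2}\xi_j$. The Gram matrix of the $Z_j$ is $A(v)$. By induction, $Y=\xi_0+\sum_jh(v_j)^{1/2}\xi_j$ has inner product one with every $Z_j$. The Cauchy-Schwarz inequality for $Y$ and $\sum_jx_jZ_j$ gives \eqref{eq:mag}.

Now cut the window in \eqref{eq:window} into $N$ unit pieces. Let $a$ and $b$ be the vectors of loss probabilities, over $\PEC(\e_0)$ and $\PEC(\e_1)$, of the updates of $S_i$ at the cuts. Put $v=\pi_0a+\pi_1b$. Since $a_j\le b_j$ for all $j$, repeated use of Chebyshev's sum inequality gives $\pi_0A(a)+\pi_1A(b)\ge A(v)$ entrywise. By \eqref{eq:area} and \eqref{eq:mag}, the source contributes at least $N^2/(2H_i)$ to $\overline W$, where $H_i=1+\sum_jh(v_j)$. By \eqref{eq:hw} and Lemma~\ref{lem:linkraft}, $\sum_iH_i\le K+\eb_1N$. Convexity of the reciprocal yields
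\[
\overline W\ge\frac{N^2K^2}{2(K+\eb_1N)}.
\]
With $N$ chosen as after \eqref{eq:lower}, we conclude that $\liminf\Dlin/K\ge1/(2\eb_1)$.

{\em Necessity}: Suppose that \eqref{eq:hw} fails at $(a,b)=(\e_0^r,\e_1^r)$ or at $(a,b)=(0,\e_1^r)$, for some $r\ge1$. We superpose a repetition code on a random linear code. This is in the spirit of Plotkin's construction \cite{Plotkin}, and a version with feedback appears in \cite{TMK}.

Take $r$ {\em protected} layers $0,\dots,r-1$ and one {\em light} layer $r$. Form
\[
\big\lceil k(r+1-\e_1^r)/\eb_1+k^{2/3}\big\rceil\ge rk
\]
independent, uniformly random linear combinations of the $rk$ protected updates. Add each light update to $r$ of these packets, using disjoint sets for different light updates. If $d\ge1$ packets of one set arrive, their differences give $d-1$ independent uniform equations in the protected updates alone. The total number of such equations, counting also the packets outside the sets, is the number of received packets minus the number of sets that are hit. Over $\PEC(\e_1)$, this is $rk+\eb_1k^{2/3}$, up to fluctuations of order $\sqrt k$.

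So the protected layers are decoded with probability $1-o(1)$ over $\PEC(\e_1)$, and hence also over $\PEC(\e_0)$. A light update is then recovered unless all its $r$ packets are erased. In the case $(a,b)=(0,\e_1^r)$, we append $\lceil k\e_0^r/\eb_0+k^{2/3}\rceil$ random combinations of the light updates. These recover the missing ones over $\PEC(\e_0)$ with probability $1-o(1)$. As in Section~\ref{sec:ach}, some fixed choice of coefficients works.

In both cases we obtain a feasible triple with $C=r/\eb_1+w(a,b)$, in which only the light layer has nonzero loss probabilities, namely $(a,b)$. The matrix in Lemma~\ref{lem:sched} is the identity of size $r+1$, except that its last $2\times2$ block has off-diagonal entry $v=\pi_0a+\pi_1b$. Taking $x$ proportional to $(1,\dots,1,\frac1{1+v},\frac1{1+v})$, whose entries sum to $r+h(v)$, gives
\[
\limsup\frac{\Dlin}K\le\frac1{2\eb_1}\cdot\frac{r+\eb_1w(a,b)}{r+h(v)}<\frac1{2\eb_1}.
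\]
This establishes the following theorem.

\begin{theorem}\label{thm:lin}
Let $0\le\e_0<\e_1<1$. In the slow regime, the one-layer system is optimal among linear systems, that is, $\Dlin/K\to1/(2\eb_1)$, if and only if \eqref{eq:crit} holds for every $r\ge1$.
\end{theorem}

The criterion becomes simple when the two states are close. Write $a=\e_0^r$ and $b=\e_1^r$. The first inequality in \eqref{eq:crit} is equivalent to $\pi_0a+\pi_1b\ge b/(2-b)$. Dividing by $b$ and letting $r\to\infty$ shows that $\pi_1\ge1/2$ is necessary.

Conversely, let $\e_0\ge\e_1^2$, so that $a\ge b^2$ and $\eb_0\le2\eb_1$. Both left sides in \eqref{eq:crit} decrease with $\pi_1$, so it suffices to check $\pi_1=1/2$. There,
\[
\frac{a+b}2\ge\frac{b(1+b)}2\ge\frac b{2-b},\qquad h\Big(\frac b2\Big)=1-b+\frac{b^2}{2+b}\le1-b+\frac{\eb_1}{\eb_0}\,a,
\]
which proves the last corollary.

\begin{corollary}
In the slow regime with $0\le\e_0<\e_1<1$, some linear system is strictly better than the one-layer system whenever $\pi_1<1/2$. If moreover $\e_0\ge\e_1^2$, the one-layer system is optimal among linear systems if and only if $\pi_1\ge1/2$.
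\end{corollary}

\end{document}
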